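# An Exponential Lower Bound for Local Sampling of Uniform Process Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform process is a clustering prior intended for data whose clusters have comparable sizes. Wallach, Jensen, Dicker and Heller gave a Gibbs sampler for it and examined one cost of using it, the loss of exchangeability. In this paper, we establish a computational cost. Suppose that sufficiently many observations are drawn independently from $K$ well-separated components with nearly equal weights and comparable prior mass. As $K$ grows, every sampler whose updates preserve the posterior and add $o(K)$ clusters at a time needs $\exp(\Omega(K\log K))$ updates to converge from the true clustering. This covers Gibbs and split-merge samplers. On a family of noiseless categorical data sets of size $N\asymp K\log K$, the Gibbs mixing time is $\exp(\Theta(N))$ under the uniform process and $O(N\log^2N)$ under the Dirichlet process. On a family of univariate Gaussian mixtures, the two times are $\exp(\Omega(N))$ and polynomial. With sufficiently diffuse base distributions, both exponential lower bounds persist under a hyperprior on the concentration parameter, and under an exchangeable balance-neutral prior.

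## 1 Introduction

Posterior distributions in nonparametric Bayesian clustering are usually explored by Markov chain Monte Carlo. The choice of prior therefore affects both which partitions are favored and whether they can be found. Under the Dirichlet process, a new observation joins a cluster with probability proportional to its size. The uniform process (Qin et al., 2003; Jensen and Liu, 2008) removes this "rich-get-richer" property by giving all existing clusters the same probability. Wallach et al. (2010) proposed it for applications in which balanced clusters are expected. They derived a Gibbs sampler that is correct for a fixed ordering of the data, and gave empirical evidence that the ordering matters little. Lee and Sang (2022) later described exchangeable priors that also treat existing clusters equally.

Correctness of a sampler does not bound its running time. Tosh and Dasgupta (2014) proved mixing lower bounds for Gibbs sampling in finite Gaussian mixtures with Dirichlet weights. Exponentially slow Gibbs samplers are also known in motif discovery (Woodard and Rosenthal, 2013) and topic modeling (Jonasson, 2017). Such results concern particular algorithms, and one can hope to do better with split-merge moves (Jain and Neal, 2004) or non-reversible moves (Ascolani et al., 2026). We know of no previous mixing bound for the uniform process.

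In this paper, we show how little such moves can improve the sampler of Wallach et al. on well-separated, nearly balanced data. The posterior of the number of clusters has a deep valley immediately above the true number $K$. The valley has width proportional to $K$, and with enough data almost all posterior mass lies beyond it. Any sampler that adds only $o(K)$ clusters per update must pass through the valley (section 3). Overestimation of the number of clusters is familiar from Dirichlet process mixtures (Miller and Harrison, 2013). Our contribution is the valley and its consequence for sampling.

We then give categorical and Gaussian examples in which changing only the prior takes the Gibbs mixing time from polynomial to exponential in the sample size (section 4). The slope and width that we obtain for the valley cannot be improved in general (section 5). Finally, we verify the assumptions for an instance of the document model of Wallach et al. (section 6). Complete proofs are in the supplementary materials below.

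## 2 Clustering Priors and Their Samplers

Let $c$ be a partition of observations $X_1,\dots,X_N$ into $|c|$ clusters. Each cluster receives a parameter $\phi$ from a base distribution $G_0$. Its members are drawn independently from a distribution $F_\phi$ with density $f(\cdot\mid\phi)$. A prior $P$ on partitions gives the posterior

$$
\pi(c)\propto P(c)\prod_{S\in c}\int\prod_{n\in S}f(X_n\mid\phi)\,G_0(d\phi).
$$

### 2.1 Dirichlet and Uniform Processes

Both priors have a concentration parameter $\theta>0$. The Dirichlet process has $P(c)\propto\theta^{|c|}\prod_{S\in c}(|S|-1)!$.

Under the uniform process, an observation that finds $k$ clusters joins each with probability $1/(k+\theta)$, and otherwise opens a new one. If $k_n(c)$ is the number of clusters among the first $n$ observations, then

$$
P(c)=\theta^{|c|-1}\prod_{n=2}^N\frac1{k_{n-1}(c)+\theta}. \tag{1}
$$

### 2.2 Size-Blind Priors

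We call a prior *size-blind* if, given the earlier assignments, all existing clusters have the same predictive probability. The probability of a new cluster may depend on the whole history. To exclude priors that fix the answer in advance, we will require

$$
P(c)\ge N^{-A|c|}\,(|c|+\theta)^{-N}\quad\text{for all }c, \tag{2}
$$

for constants $A,\theta>0$ and all large $N$.

By (1), this class contains the uniform process with any fixed proper hyperprior on its concentration parameter. It also contains the exchangeable balance-neutral prior of Lee and Sang (2022),

$$
P(c)=\sum_{j\ge|c|}q(j)\,\frac{j(j-1)\cdots(j-|c|+1)}{j^N},
$$

when $q$ is a fixed Poisson distribution shifted by one. Here the term $j=|c|$ already gives (2).

### 2.3 Local Samplers

A *$J$-local sampler* is a sequence of Markov updates, each of which leaves $\pi$ invariant and increases the number of clusters by at most $J$. The updates may depend on the data, need not be reversible, and may reassign any number of observations.

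The Gibbs sampler of Wallach et al., which resamples one assignment per update, is 1-local with either a random or a systematic scan. Split-merge samplers are also 1-local.

Auxiliary variables are allowed. In that case the updates must preserve a common joint law with partition marginal $\pi$, and starting at $c$ means starting from this law conditioned on $c$.

The *mixing time* is the number of updates needed to come within total variation distance $1/4$ of $\pi$ from every partition in its support.

## 3 Asymptotic Behavior

In this section, we state the assumptions on the data and then give lower bounds for the uniform process and for size-blind priors. Limits are taken as $K\to\infty$. The sample size, likelihood and base distribution may depend on $K$. "With high probability" means with probability tending to one over the data.

### 3.1 Balanced, Well-Separated Data

Draw labels $z_1,\dots,z_N$ independently with probabilities $p_1,\dots,p_K$. Given the labels, draw the $X_n$ independently from distributions $F^*_{z_n}$ with densities $f^*_{z_n}$. The observations are thus in random order. A *group* is the set of observations with a given label, and $c^*$ is the partition into groups.

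Fix constants $\theta>0$, $0<\rho_0\le1\le\rho$ and $0\le\varepsilon<\gamma<1$ such that

$$
\rho\gamma\log2<\log(1+\gamma). \tag{3}
$$

A suitable $\gamma$ exists exactly when $\rho<1/\log2\approx1.44$. Define

$$
\Delta=\sum_{a=1}^Kp_a\log\big((K+\theta)p_a\big)=\mathrm{KL}(p\,\|\,\text{uniform})+\log(1+\theta/K)>0.
$$

The assumptions involve a number $\lambda\ge\log K$, sets $D_1,\dots,D_K$ in the sample space, and a constant $C_0$.

**(H1) Balance.** $\rho_0/K\le p_a\le\rho/K$ for every $a$.

**(H2) Separation.** $F_a^*(D_a)\ge1-N^{-2}$ for every $a$. For every $\phi$, all but at most one $a$ satisfy $F_\phi(D_a)\le\eta$, where $\eta=e^{-\lambda}N^{-C_0}$.

**(H3) Comparable prior mass.** For every $a$,

$$
\int F_\phi(D_a)\,G_0(d\phi)\le e^{-\lambda},\qquad
G_0\{\phi:\mathrm{KL}(F_a^*\,\|\,F_\phi)\le K/N\}\ge e^{-(1+\varepsilon)\lambda}.
$$

**(H4) Sample size.** $N\ge C_0K\lambda/\Delta^2$.

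Informally, $e^{-\lambda}$ is the probability that a draw from $G_0$ fits a given component.

### 3.2 Uniform Process

**Theorem 1.** *There is a constant $C_0$, depending only on the fixed constants, for which (H1)–(H4) imply the following with high probability under the uniform process.*

*(a) The posterior satisfies $\pi\big(|c|\le(1+\gamma)K\big)\le e^{-N\Delta/4}$.*

*(b) Uniformly over $K\le k\le(1+\gamma)K$,*

$$
\frac{\pi(|c|=k)}{\pi(c^*)}\le\exp\big(-(k-K)\lambda+\varepsilon K\lambda+o(K\lambda)\big).
$$

*(c) Fix $\delta>0$ and $J=o(K)$. Every $J$-local sampler started at $c^*$ remains at total variation distance $1-o(1)$ from $\pi$ throughout its first*

$$
\exp\big((\gamma-\varepsilon-\delta)K\lambda\big)
$$

*updates.*

### 3.3 Size-Blind Priors

**Theorem 2.** *Consider a size-blind prior satisfying (2). There is a constant $C_0$, now depending also on $A$, with the following property. Assume (H1)–(H4), $N\le K^2$ and $\lambda\ge C_0\log N$, and let $J=o(K)$. With high probability, every $J$-local sampler started at $c^*$ remains at total variation distance $1-o(1)$ from the posterior for $\exp((\gamma-\varepsilon)K\lambda/2)$ updates.*

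In this regime, neither learning the concentration parameter nor restoring exchangeability removes the obstruction.

### 3.4 Summary of the Lower Bounds

The mechanism can be described informally. Suppose that component $a$ is represented by $r_a$ clusters. Summing over the choice among these copies gives that component an effective weight of

$$
\frac{r_a}{r_1+\dots+r_K+\theta}.
$$

The uniform process can therefore adjust mixture weights only by making copies. With one copy of each component, it loses $\Delta$ in log likelihood per observation. With many copies it recovers most of this loss, which explains part (a).

The first copies, however, make the fit worse. Neglecting $\theta$, duplicating a fraction $y$ of the components gains at most $\rho y\log2$ per observation in the numerators and loses $\log(1+y)$ in the denominator. By (3), the net effect is negative for $0<y\le\gamma$. Each copy also costs a factor of about $e^{-\lambda}$. A sampler must pay this cost about $\gamma K$ times before it gains anything. The main work in the proof is to show that choosing the opening times of the copies to exploit fluctuations in the ordering cannot offset the cost.

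Exactly equal weights are included. In that case any $\gamma<1$ is allowed, and (H4) asks for $N$ to be at least a constant times $K^3\lambda$. When $\Delta$ is bounded away from zero, $N$ can be of order $K\lambda$, and the bound is exponential in $N$.

## 4 Comparisons with the Dirichlet Process

Let $K$ be even. Give half the components weight $4/(5K)$ and the other half weight $6/(5K)$. Fix an integer $\nu\ge2$ and set

$$
N=\lceil BK\log K\rceil, \tag{4}
$$

where $B$ is a sufficiently large constant depending on $\nu$ and $\theta$.

Conditions (3) and (H1) hold with $\rho_0=4/5$, $\rho=6/5$ and $\gamma=2/5$. We take $\varepsilon=1/5$. Since $\Delta>0.02$, (H4) holds whenever $\lambda\le2\nu\log K$.

### 4.1 Categorical Observations

Let $G_0$ be uniform on $W=K^\nu$ symbols, let $F_\phi$ be the point mass at $\phi$, and let $F_a^*$ be the point mass at symbol $a$. Then (H2) and (H3) hold with $D_a=\{a\}$ and $\lambda=\log W$.

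### 4.2 Gaussian Observations

Let

$$
F_\phi=\mathcal N(\phi,1),\qquad G_0=\mathcal N(0,\tau^2),\qquad\tau=N^\nu,\qquad F_a^*=\mathcal N(aN,1).
$$

Take $D_a=[aN-\log N,\,aN+\log N]$ and $e^{-\lambda}=(\log N)/\tau$. Gaussian tail bounds give (H2). The prior predictive density is at most $1/(2\tau)$, which gives the first part of (H3). The set in the second part is $\{|\phi-aN|\le\sqrt{2K/N}\}$, whose prior mass is $e^{-(1+o(1))\lambda}$.

### 4.3 Mixing Times

**Theorem 3.** *Fix $\theta>0$. In these two families, the random-scan Gibbs sampler has the following mixing times with high probability.*

| Data | Dirichlet process | Uniform process |
|---|---|---|
| Categorical | $O(N\log^2N)$ | $\exp(\Theta(N))$ |
| Gaussian | $N^{O(1)}$ | $\exp(\Omega(N))$ |

*Both lower bounds hold for every $o(K)$-local sampler started at $c^*$. They also hold for every size-blind prior satisfying (2), provided that $\nu$, and then $B$, are sufficiently large in terms of $A$ and $\theta$.*

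The lower bounds follow from Theorems 1 and 2, because $K\lambda=\Theta(N)$. The Dirichlet process bounds are elementary and serve as a control, since the data, likelihood and base distribution are the same in both columns.

## 5 Sharpness

Theorem 3 shows that the exponent has the right order for the Gibbs sampler on the categorical family. The next result concerns the valley itself.

**Proposition 4.** *Under the uniform process, the following hold with high probability.*

*(a) In the categorical family, for all $0\le j\le K$,*

$$
\pi(|c|=K+j)\ge e^{-j\lambda-O(K)}\pi(c^*).
$$

*(b) In the setting of Theorem 1, fix $\gamma'<1$ with $\rho\gamma'\log2>\log(1+\gamma')>0$, and suppose that at least $\lfloor\gamma'K\rfloor$ weights equal $\rho/K$. If $C_0$ is sufficiently large, depending also on $\gamma'$, then*

$$
\pi\big(|c|\le(1+\gamma')K\big)\ge e^{\Omega(N)}\pi(c^*).
$$

The categorical family satisfies (H3) with $\varepsilon=0$, so part (a) matches Theorem 1(b) to first order. Part (b) shows that (3) gives the largest width that can be guaranteed from the bound $\rho/K$ on the weights.

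## 6 Document Clustering Example

In the model of Wallach et al., each cluster has a word distribution $\phi$. A document draws its own word distribution from $\mathrm{Dir}(\beta\phi)$ and then draws its words from that distribution.

Consider a vocabulary of $W=K^\nu$ words. Hold the corpus-level distribution fixed at uniform, and take $G_0=\mathrm{Dir}(1/W,\dots,1/W)$. Documents have length $L=\lceil C\log N\rceil$ for a large constant $C$, and $\beta\ge L$ is held fixed during sampling. Use the weights and sample size of section 4, and let every document on topic $a$ consist only of word $a$.

Let $D_a$ contain just this document. Then

$$
F_\phi(D_a)=\prod_{i=0}^{L-1}\frac{\beta\phi_a+i}{\beta+i}\in[\phi_a^L,\phi_a].
$$

All but at most one $a$ have $\phi_a\le1/2$, in which case the product is at most $(3/4)^L$. This gives (H2) with $\lambda=\log W$.

The first part of (H3) follows from $\mathbb E\phi_a=1/W$. For the second, the divergence is at most $-L\log\phi_a$, which is at most $K/N$ when $\phi_a\ge1-K/(2LN)$. The $\mathrm{Beta}(1/W,1-1/W)$ density is at least $1/(2W)$, so this event has prior mass at least $W^{-1-o(1)}$.

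By Theorem 1, with high probability every $o(K)$-local sampler for the uniform process needs $\exp(\Omega(N))$ updates on this corpus, although its topics share no words.

## 7 Discussion

Equal predictive probabilities force a mixture model to express its weights as ratios of cluster counts. On well-separated, nearly balanced data, improving these ratios requires many clusters to be duplicated together. We have shown that this obstructs every sampler that adds clusters a few at a time, including in examples where ordinary Gibbs sampling for the Dirichlet process is fast.

The failure can be hard to notice. Independent runs started at the true clustering all retain a plausible number of clusters, yet the region they explore has exponentially small posterior mass. Agreement between such runs does not establish convergence.

The results are asymptotic, the constants have not been optimized, and we draw no conclusion about the patent data of Wallach et al. The bounds do not cover orderings chosen from the data, methods that change the target during the run, or moves that create order $K$ clusters at once.

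## Supplementary Materials

In parts A and B, constants in $O(\cdot)$ depend only on the fixed constants of section 3.1 and on $A$, and not on $C_0$. We take $K$ large, so that $\Delta<1$ and $N\ge K$.

### A Proof of Theorem 1

Define

$$
u(c)=\prod_{n=2}^N\frac{K+\theta}{k_{n-1}(c)+\theta},\qquad
w(c)=\prod_{S\in c}\int\prod_{n\in S}\frac{f(X_n\mid\phi)}{f^*_{z_n}(X_n)}\,G_0(d\phi).
$$

By (1), the posterior is proportional to $\omega(c)=\theta^{|c|}u(c)w(c)$.

We bound the weight of the valley by a fractional moment, a standard device for disordered systems (see, e.g., Derrida et al., 2009). Lemmas 5 and 6 also hold with $\theta=0$ in (5) and in $u$.

**Lemma 5.** *There are constants $s\in(0,1/8]$ and $\alpha\in(0,1]$ with the following property. For all nonnegative integers $r_1,\dots,r_K$ whose sum $j$ lies in $[1,(1+\gamma)K]$,*

$$
\Big(\frac{K+\theta}{j+\theta}\Big)^s\sum_ap_ar_a^s\le e^{-\alpha|j-K|/K}. \tag{5}
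$$

*Proof.* Put $\sigma=2^s-1$. Since $\sigma/s\to\log2$ as $s\to0$, condition (3) lets us choose $s\le\rho_0/8$ such that

$$
\sigma\rho\le\rho_0,\qquad\sigma\rho<s\,\frac{\log(1+\gamma)}{\gamma}.
$$

Concavity gives $r^s\le1+\sigma(r-1)$ for integers $r\ge1$. If $d$ of the $r_a$ vanish, then

$$
\sum_ap_ar_a^s\le1-\frac{\rho_0d}K+\frac{\sigma\rho(j-K+d)}K. \tag{6}
$$

The right side is nonincreasing in $d$, and $d\ge\max(K-j,0)$. Write $y=|j-K|/K\le1$.

If $j\ge K$, then (6) is at most $1+\sigma\rho y$. Since $y\le\gamma$, concavity of the logarithm gives

$$
\log\frac{j+\theta}{K+\theta}\ge\frac{Ky}{K+\theta}\cdot\frac{\log(1+\gamma)}\gamma.
$$

This proves (5) for small $\alpha$ and large $K$.

If $K/4\le j<K$, then (6) is at most $1-\rho_0y$. Also $(K+\theta)/(j+\theta)\le K/j\le1+4y$. The left side of (5) is therefore at most $e^{-\rho_0y/2}$.

If $j<K/4$, use $r_a^s\le r_a$. The left side of (5) is at most $\rho(j/K)^{1-s}\le\rho/2<e^{-1/4}$. ∎

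From now on we require $C_0\ge3+2/s$.

**Lemma 6.** *With high probability, simultaneously for $1\le k\le(1+\gamma)K$,*

$$
Z_k:=\sum_{|c|=k}u(c)w(c)\le e^{O(K)-\lambda k}.
$$

*Proof.* **Step 1: averaging over the observations.** Let $\mathcal E$ be the event that $X_n\in D_{z_n}$ for all $n$. It has probability at least $1-1/N$. Integrating the likelihood ratios gives $\mathbb E[Z_k1_{\mathcal E}\mid z]\le V_k$, where

$$
V_k=\sum_{|c|=k}u(c)\prod_{S\in c}\int\prod_{n\in S}F_\phi(D_{z_n})\,G_0(d\phi).
$$

By Jensen's inequality, $\mathbb E(Z_k1_{\mathcal E})^s\le\mathbb EV_k^s$.

**Step 2: summing over assignments.** A partition is specified by the opening times $1=b_1<\dots<b_k$ of its clusters, together with a choice of an already open cluster for each other observation. The factor $u$ depends only on $b$. The opening times contribute to it the factor

$$
\prod_{j=1}^{k-1}\frac{K+\theta}{j+\theta}\le\frac{K^K}{K!}\le e^K.
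$$

Fix $b$ and the cluster parameters $\phi_1,\dots,\phi_k$. Summing over the choice at a time $n\notin b$ gives $\sum_{i:b_i<n}F_{\phi_i}(D_{z_n})$.

By (H2), the parameter space can be partitioned into sets $\Phi_1,\dots,\Phi_K$ such that $F_\phi(D_a)\le\eta$ whenever $\phi\in\Phi_t$ and $t\ne a$. Split the integrals according to the indices $t_i$ for which $\phi_i\in\Phi_{t_i}$. Put

$$
j_n=\#\{i:b_i<n\},\qquad r_{n,a}=\#\{i:b_i<n,\ t_i=a\}.
$$

Let $g(t,a)=e^{-\lambda}$ if $t=a$, and $g(t,a)=\eta$ otherwise. By (H2) and (H3), $\int_{\Phi_t}F_\phi(D_a)\,G_0(d\phi)\le g(t,a)$. Since $k\le2K$,

$$
V_k\le e^K\sum_b\sum_{t_1,\dots,t_k}\ \prod_{i=1}^kg(t_i,z_{b_i})\prod_{n\notin b}Y_n,\qquad
Y_n=\frac{K+\theta}{j_n+\theta}\,(r_{n,z_n}+2K\eta). \tag{7}
$$

**Step 3: averaging over the labels.** Apply $(\sum x_i)^s\le\sum x_i^s$ to (7). For fixed $b$ and $t$, the factors depend on distinct labels $z_n$, so they are independent. By Lemma 5 and the choice of $C_0$,

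$$
\mathbb EY_n^s\le e^{-\alpha|j_n-K|/K}+(2K^2\eta)^s\le(1+1/N)\,e^{-\alpha|j_n-K|/K}.
$$

This bound does not depend on $t$. For each $i$,

$$
\sum_{t_i}\mathbb E\,g(t_i,z_{b_i})^s\le e^{-s\lambda}+K\eta^s\le2e^{-s\lambda}.
$$

Hence

$$
\mathbb EV_k^s\le e^{O(K)-s\lambda k}\sum_b\prod_{n\notin b}e^{-\alpha|j_n-K|/K}. \tag{8}
$$

**Step 4: summing over opening times.** Let $h_j$ count the times $n\notin b$ with $j_n=j$. The numbers $h_1,\dots,h_k$ determine $b$ and sum to $N-k$. In particular, if $k\ge K$, then $h_K$ is determined by the others. Summing freely over $h_j$ for $j\ne K$ bounds the sum in (8) by

$$
\prod_{j\le k,\ j\ne K}\frac1{1-e^{-\alpha|j-K|/K}}
\le\prod_{j\le k,\ j\ne K}\frac{2K}{\alpha|j-K|}
\le\Big(\frac{(2K/\alpha)^K}{K!}\Big)^2=e^{O(K)}.
$$

Thus $\mathbb E(Z_k1_{\mathcal E})^s\le e^{CK-s\lambda k}$ for a constant $C$. By Markov's inequality, $Z_k1_{\mathcal E}$ exceeds $e^{(C+1)K/s-\lambda k}$ with probability at most $e^{-K}$. A union bound over $k$ completes the proof. ∎

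Call a partition *pure* if it refines $c^*$. The next lemma is the usual prior-mass bound on a marginal likelihood (as in Ghosal et al., 2000), applied to all pure partitions at once.

**Lemma 7.** *With high probability, every pure partition satisfies*

$$
w(c)\ge\exp\big(-(1+\varepsilon)\lambda|c|-K\sqrt\lambda\big).
$$

*Proof.* Let $U_a$ be the parameter set in the second part of (H3), and define

$$
R=\sum_{n=1}^N\int\log\frac{f^*_{z_n}(X_n)}{f(X_n\mid\phi)}\,G_0(d\phi\mid U_{z_n}).
$$

Restrict each cluster's integral to the corresponding $U_a$ and apply Jensen's inequality. This gives $w(c)\ge e^{-(1+\varepsilon)\lambda|c|-R}$ for every pure $c$.

The definition of $U_a$ gives $\mathbb ER\le K$. Jensen's inequality and independence give $\mathbb Ee^{-R}\le1$, so the negative part of $R$ has mean at most one. The positive part therefore has mean at most $K+1$, and $\Pr(R>K\sqrt\lambda)\le2/\sqrt\lambda\to0$. ∎

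Since $|c^*|\le K$ and $u(c^*)\ge1$, it follows that

$$
\omega(c^*)\ge\exp\big(-(1+\varepsilon)K\lambda-o(K\lambda)\big). \tag{9}
$$

**Lemma 8.** *On the event of Lemma 7, let $r_1,\dots,r_K$ be integers in $[1,K^2]$ with sum $\kappa$. Then*

$$
\sum_{|c|\le\kappa}\omega(c)\ge\exp\Big(\sum_{n=1}^N\log\frac{r_{z_n}(K+\theta)}{\kappa+\theta}-O(\kappa\lambda)\Big).
$$

*Proof.* In group $a$, let the first $r_a$ members open separate clusters, or all members if there are fewer. Let each later member join any one of these clusters. This produces at least $K^{-2\kappa}\prod_nr_{z_n}$ distinct pure partitions.

Each has at most $\kappa$ clusters, so $u(c)\ge((K+\theta)/(\kappa+\theta))^N$. By Lemma 7, each has $\theta^{|c|}w(c)\ge e^{-O(\kappa\lambda)}$. Finally, $K^{-2\kappa}\ge e^{-2\kappa\lambda}$. ∎

*Proof of part (a).* Put $M=4/\Delta$ and $r_a=\lceil M(K+\theta)p_a\rceil$. Since $\Delta\ge\log(1+\theta/K)$, we have $r_a=O(K)$. Also $\kappa+\theta\le(M+1)(K+\theta)$, so $\kappa=O(K/\Delta)$ and

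$$
\log\frac{r_a(K+\theta)}{\kappa+\theta}\ge\log\big((K+\theta)p_a\big)-\frac\Delta4.
$$

The variables $\log((K+\theta)p_{z_n})$ are independent and uniformly bounded, with mean $\Delta$. Since $N\Delta^2\to\infty$, Chebyshev's inequality shows that their sum is at least $3N\Delta/4$ with high probability. Lemma 8 and (H4) now give, for large $C_0$,

$$
\sum_c\omega(c)\ge\exp\big(N\Delta/2-O(K\lambda/\Delta)\big)\ge e^{N\Delta/3}. \tag{10}
$$

By Lemma 6, partitions with at most $(1+\gamma)K$ clusters have total weight at most $e^{O(K)}$. Since $K=o(N\Delta)$, part (a) follows.

*Proof of part (b).* Multiply the bound in Lemma 6 by $\theta^k=e^{O(K)}$ and divide by (9).

*Proof of part (c).* We use the standard bottleneck argument (Levin and Peres, 2017, chapter 7). To exceed $(1+\gamma)K$ clusters, the sampler must first visit

$$
\mathcal V=\{c:(1+\gamma)K-J<|c|\le(1+\gamma)K\}.
$$

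Its initial law is bounded above by the measure $\pi/\pi(c^*)$. Every invariant update preserves this inequality. With auxiliary variables, the same holds with their joint law in place of $\pi$ in the numerator. By part (b), the probability of visiting $\mathcal V$ within $T$ updates is at most

$$
T\,\frac{\pi(\mathcal V)}{\pi(c^*)}\le T\exp\big(-(\gamma-\varepsilon-o(1))K\lambda\big).
$$

For the stated range of $T$, the sampler therefore has at most $(1+\gamma)K$ clusters with probability $1-o(1)$. By part (a), this event has posterior probability $o(1)$. ∎

### B Proof of Theorem 2

The posterior is proportional to $\tilde\omega(c)=K^{N-1}P(c)w(c)$.

A size-blind prior gives each of $j$ existing clusters probability at most $1/j$, and gives a new cluster probability at most one. Writing $u_0$ for $u$ with $\theta=0$, we obtain

$$
K^{N-1}P(c)\le(|c|-1)!\,u_0(c).
$$

Lemma 6 therefore gives

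$$
\sum_{|c|=k}\tilde\omega(c)\le e^{O(K\log N)-\lambda k}\qquad\text{for }k\le(1+\gamma)K. \tag{11}
$$

Conversely, let $\kappa\ge K$ and $|c|\le\kappa$. Since $N\le K^2$, we have $(1+\theta/K)^N\le e^{\theta K}$. By (2),

$$
K^{N-1}P(c)\ge N^{-A\kappa-1}e^{-\theta K}\Big(\frac{K+\theta}{\kappa+\theta}\Big)^N.
$$

Since $\log N\le\lambda$, Lemma 8 and (10) hold for $\tilde\omega$ with different constants. Inequality (9) holds with an extra factor $e^{-O(K\log N)}$.

For large $C_0$, (10) and (11) give $\pi(|c|\le(1+\gamma)K)\le e^{-N\Delta/4}$. Moreover,

$$
\frac{\pi(\mathcal V)}{\pi(c^*)}\le\exp\big(-(\gamma-\varepsilon-o(1))K\lambda+O(K\log N)\big)\le e^{-\frac34(\gamma-\varepsilon)K\lambda},
$$

because $\log N\le\lambda/C_0$. The argument for Theorem 1(c) finishes the proof. ∎

### C Upper Bounds in Theorem 3

Constants may now depend on $B$ and $\nu$. By Chernoff bounds and (4), with high probability every group has size between $N/(2K)$ and $2N/K$. We work on this event. The size of the group under discussion is denoted by $m$, so $m=\Theta(\log N)$.

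#### C.1 Categorical Data, Dirichlet Process

Only pure partitions have positive posterior probability. Put $\theta'=\theta/W$. An updated observation becomes a singleton with probability $\theta'/(m-1+\theta')$. Otherwise it joins the cluster of a uniformly chosen other member of its group. This is a Moran-type model, and we use its usual coupling, making the same random choices in two copies of the chain.

Consider the maximum, over pairs $\{i,j\}$ in a group, of the probability that the copies disagree about whether $i$ and $j$ share a cluster. An update of $i$ either removes this disagreement or replaces it by the disagreement of another pair. It removes it with probability at least $1/m$, by choosing $j$ or becoming a singleton. The same holds for an update of $j$.

The maximum thus contracts by a factor $1-2/(Nm)$ per update. A union bound over all pairs gives mixing time $O(N\log^2N)$. ∎

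#### C.2 Categorical Data, Uniform Process

On pure partitions, $\pi(c)\propto(\theta/W)^{|c|}u(c)$, and merging clusters cannot decrease $u$. Call a cluster *oldest* if it contains the first member of its group. Two facts follow in every state.

- An update chooses a new singleton with probability at most $\theta/W$.
- For an observation outside the oldest cluster of its group, joining that cluster is a most probable option, since this choice minimizes every $k_n$.

Suppose that a group has more than $k_0$ clusters. One of its non-oldest clusters has size $j\le m/k_0$. When a member of this cluster is updated, it moves to another existing cluster with probability at least $1/3$. The next $j$ updates in the group therefore delete the cluster with probability at least

$$
\frac{j!}{(3m)^j}\ge(3ek_0)^{-m/k_0}\ge K^{-1/2},
$$

provided that the constant $k_0$ is large enough.

Run the chain for $\lceil K^{5/3}\rceil$ updates. A given group chooses a new singleton during this time with probability $O(K^{-1/3})$. Except with superpolynomially small probability, it receives $\Omega(K^{2/3}/m)$ blocks of $m$ updates. Each block that starts with more than $k_0$ clusters deletes one with conditional probability at least $K^{-1/2}$. In the absence of new singletons, fewer than $m$ deletions are needed.

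A binomial tail bound now shows that the group ends with more than $k_0$ clusters with probability $O(K^{-1/3})$. The expected total number of clusters is thus at most $(k_0+1)K$. With probability at least $1/2$, the total is at most $2(k_0+1)K$.

In such a state, let group $a$ have $r_a$ clusters, and let $h$ observations lie outside the oldest clusters. The next $h$ updates select each of them once with probability $h!/N^h\ge e^{-N}$. Each selected member of group $a$ joins its oldest cluster with probability at least $1/(r_a+1)\ge e^{-r_a}$. They all do so with probability at least

$$
\exp\Big(-\frac{2N}K\sum_ar_a\Big)=e^{-O(N)}.
$$

The chain is then at $c^*$, where it stays with probability at least $1/2$ per update.

From every state, the chain is therefore at $c^*$ after exactly $\lceil K^{5/3}\rceil+N$ updates with probability at least $e^{-O(N)}$. Repeating this trial couples any two copies in $e^{O(N)}$ updates. ∎

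#### C.3 Gaussian Data, Dirichlet Process

Put $\xi_n=X_n-z_nN$. With high probability, $\sum\xi_n^2\le2m$ in every group. Then observations in different groups are at least $N/2$ apart, and $|X_n|\le\tau$ for all $n$.

Apart from a constant factor per observation, a cluster $S$ of size $j$ has marginal likelihood

$$
\tau^{-1}j^{-1/2}\exp\Big(-\frac12\sum_{n\in S}(X_n-\bar X_S)^2-\zeta_S\Big),\qquad0\le\zeta_S\le1.
$$

The Gibbs weight for adding $X_n$ to $S$ is consequently

$$
j\,h\,\exp\Big(-\frac{j(X_n-\bar X_S)^2}{2(j+1)}\Big)\quad\text{for some }h\in[1/4,3]. \tag{12}
$$

The weight for a new cluster lies in $[\theta/(3\tau),\theta/\tau]$.

**Reaching a pure partition.** The function $\Psi=-\log\pi$ has range polynomial in $N$. An update has at most $N$ options, so its conditional entropy is at most $\log N$. The expected value of $\Psi$ after the update therefore exceeds its minimum over the options by at most $\log N$.

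An impure partition has an observation at distance at least $N/4$ from its cluster mean. Making that observation a singleton lowers $\Psi$ by at least $N^2/32-O(\log N)$, and it is selected with probability $1/N$. Thus $\Psi$ has drift at most $-1$ on impure partitions. The expected time to reach a pure partition is polynomial.

By (12), an update destroys purity with probability at most $e^{-N}$. Over polynomially many further updates, we may therefore replace the chain by the Gibbs sampler restricted to pure partitions, at a total variation cost of $o(1)$. In the restricted chain, an update depends only on the selected group.

**Coupling within a group.** The total weight of the options is at most $3m$. Fix a cluster of size $j_0$. Consider the event that the next $m-j_0$ updates in the group select the other members once each and add them to this cluster.

For any order of selection, list the group with the original cluster first, and let $\bar\xi_j$ be the mean of its first $j$ errors. Hardy's inequality, $\sum_j\bar\xi_j^2\le4\sum_j\xi_j^2$, gives

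$$
\frac12\sum_j(\xi_{j+1}-\bar\xi_j)^2\le5\sum_j\xi_j^2\le10m.
$$

By (12), the event has probability at least

$$
\frac{(m-j_0)!}{m^{m-j_0}}\;e^{-10m}\prod_{j=j_0}^{m-1}\frac j{12m}\ge e^{-O(m)}.
$$

Once the group is a single cluster, an update keeps it so with probability bounded below by a constant. Indeed, at least half of its members lie within distance 2 of its mean. From any state, the group is thus a single cluster after $m$ of its updates with probability at least $e^{-O(m)}=N^{-O(1)}$.

Couple two copies by always selecting the same group. Update them independently within that group until they agree on it, and identically afterwards. Each block of $m$ updates couples the group with probability at least $N^{-O(1)}$. All $K$ groups therefore couple in polynomial time. ∎

### D Proof of Proposition 4

(a) With high probability, all $K$ labels occur among the first $N-K$ observations. Starting from $c^*$, make the last $j$ observations singletons. This adds $j$ clusters and changes at most $j$ factors of $u$, each by a factor of at least $1/2$. The resulting partition has posterior probability at least $(\theta/(2W))^j\pi(c^*)$.

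(b) Apply Lemma 8 with $r_a=2$ on $\lfloor\gamma'K\rfloor$ components of weight $\rho/K$, and $r_a=1$ elsewhere. The summands are independent and bounded, and their mean tends to

$$
\rho\gamma'\log2-\log(1+\gamma')>0.
$$

With high probability, partitions with at most $(1+\gamma')K$ clusters therefore have total weight at least $\exp(\Omega(N)-O(K\lambda))$. Lemma 6 gives $\omega(c^*)\le e^{O(K)}$. Since $N\ge C_0K\lambda$, the claim follows for large $C_0$. ∎
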